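# Lipschitz Stability of Generalized Multi-Source Weber Problems: A Sharp Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how convex the unit ball of a Minkowski function can be if the associated Weber point is a Lipschitz function of the data for every number of demand points. Among norms, only polyhedral ones admit even Lipschitz selections for all these numbers. We show that the answer is different without symmetry. In every dimension $n\ge2$, the modulus of convexity must be $o(\varepsilon^2)$, and it can exceed any prescribed $o(\varepsilon^2)$ function. Such examples are dense among all Minkowski functions. The same threshold holds for norms and odd numbers of points. We also prove that polytopes are exactly the unit balls with Lipschitz selections whose constants are bounded in the number of points, and we characterize the strictly convex examples in the plane. Linear stability estimates for the multi-source problem follow.

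## 1. Introduction

The solution of the Fermat–Weber problem can be very sensitive to its data. For four points in convex position in the Euclidean plane, it is the intersection of the diagonals. If the points are almost collinear, an arbitrarily small perturbation can move this intersection a fixed distance.

Hai, Long, Nam and Yen [4] recently studied data perturbations of multi-source Weber problems in which distance is measured by the Minkowski function of a possibly asymmetric convex body $F$. They proved that the optimal value is Lipschitz. They also obtained upper semicontinuity of the global solution mapping at pairwise distinct data. For strictly convex $F$, they proved inner semicontinuity of the local solution mapping when the clusters are disjoint and not collinear. For a constrained version, Long and Nam [6] established error bounds of order $1/2$ for the Euclidean norm and of order $1$ for polytopes.

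The closest earlier work on Lipschitz continuity of the solutions themselves is that of Bednov, Borodin and Chesnokova [1]. For a finite-dimensional *norm* and an even number $m\geq4$ of points, they proved that a Lipschitz selection of the Weber points exists if and only if the unit ball is a polytope. They also showed that this equivalence fails for odd $m$, and gave conditions on a norm that exclude Lipschitz selections for $m\ge4$. Polyhedrality plays a similar role in the study of outliers by Comăneci and Plastria [2].

Thus, for norms, the strict convexity assumed in [4] rules out Lipschitz dependence for all $m$. Since [4] allows asymmetry, it is natural to ask:

> Can $F$ be strictly convex while the Weber point is unique and globally Lipschitz for every number of demand points? If so, how convex can $F$ be?

We answer both questions. Such sets $F$ exist, and their modulus of convexity can exceed any given $o(\varepsilon^2)$ function (Theorem 3.3). On the other hand, the modulus is always $o(\varepsilon^2)$ (Theorem 4.3). The examples can be chosen arbitrarily close to the Euclidean ball, as unit balls of skewed norms in the sense of Plastria [7], that is, of sums of a norm and a linear function. Using a generic linear term to obtain sharp minima is classical in linear programming. The point of our construction is to keep this effect, uniformly in the data, for a strictly convex $F$.

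Section 2 contains the preliminaries and Section 3 the construction. Section 4 gives the necessary conditions, including a characterization of polytopes that needs no symmetry. Section 5 treats the plane, Section 6 treats several facilities, and Section 7 concludes.

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$, $\mathbb S$ is its unit sphere, and $\mathbb B[c;r]$ is a closed ball. For a tuple $a=(a^1,\dots,a^m)$ of vectors we put $|a|=\max_i\|a^i\|$. For a bounded set $A$ we put $\|A\|=\sup_{x\in A}\|x\|$.

## 2. Auxiliary results and problem settings

### 2.1. Auxiliary results

Let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$, and let $K=F^\circ$ be its polar. The *Minkowski function* of $F$ is
$$\rho(x)=\inf\{\lambda\ge0\mid x\in\lambda F\}=\max_{u\in K}\langle u,x\rangle .$$
The *modulus of convexity* of $F$ is
$$\delta_F(\varepsilon)=\inf\Big\{1-\rho\Big(\frac{x+y}2\Big)\ \Big|\ x,y\in\operatorname{bd}F,\ \|x-y\|\ge\varepsilon\Big\}.$$
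The set $F$ is strictly convex if and only if $\delta_F(\varepsilon)>0$ for all small $\varepsilon>0$.

For a compact convex set $A$, let $A^z$ be the face on which $\langle\cdot,z\rangle$ is maximal, with $A^0=A$. This operation commutes with Minkowski sums, including absolutely convergent infinite ones. Let $E$ be the closure of the set of exposed points of $K$, and put
$$E_r=E+\dots+E\qquad(r\text{ summands}).$$

We use the following standard facts; see [9, Chapters 1 and 2] and, for (iv), [8, Theorem 13.51].

**Lemma 2.1.**

(i) $\partial\rho(z)=K^z$. In particular, the exposed points of $K$ are the gradients of $\rho$.

(ii) *(Straszewicz)* Every extreme point of a compact convex set is a limit of exposed points.

(iii) If $F$ is strictly convex, then $\operatorname{bd}K$ is of class $C^1$, and $\rho(x+y)<\rho(x)+\rho(y)$ for linearly independent $x,y$.

(iv) *(Alexandrov)* At almost every $z$, the function $\rho$ is differentiable and there is a symmetric positive semidefinite matrix $H_z$ such that
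$$\rho(z+y)=\rho(z)+\langle\nabla\rho(z),y\rangle+\tfrac12\langle H_zy,y\rangle+o(\|y\|^2),$$
$$\partial\rho(z+y)\subset\nabla\rho(z)+H_zy+\mathbb B[0;o(\|y\|)].$$

**Lemma 2.2.** *For every $r\in\mathbb N$, each point of $rK$ is within distance $C_K=(n+1)\|K\|$ of $E_r$.*

*Proof.* By Carathéodory's theorem and Lemma 2.1(ii), the point equals $\sum_{i=0}^n\lambda_ie^i$ with $e^i\in E$, $\lambda_i\ge0$ and $\sum_i\lambda_i=r$. Round each $\lambda_i$ up or down to an integer, keeping the sum equal to $r$. ∎

### 2.2. Generalized Weber problems

Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$, where $k\le m$. The generalized multi-source Weber problem with data $a\in\mathbb R^{nm}$ is
$$\min_{x\in\mathbb R^{nk}}\ f(x,a)=\sum_{i\in I}\min_{j\in J}\rho(x^j-a^i).$$
Its sets of global and local solutions are denoted by $S(a)$ and $S_{loc}(a)$. For $k=1$ we write
$$\phi(x,a)=\sum_{i\in I}\rho(x-a^i),\qquad W_m(a)=\operatorname*{argmin}_{x\in\mathbb R^n}\phi(x,a).$$
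The set $W_m(a)$ of *Weber points* is nonempty, compact and convex, and
$$x\in W_m(a)\iff0\in\sum_{i\in I}K^{x-a^i}.\tag{1}$$

**Definition 2.3.** Let $L_m\in[0,\infty]$ be the infimum of the numbers $L$ for which $W_m$ has a selection $w$ satisfying
$$\|w(a)-w(b)\|\le L|a-b|\qquad\text{for all }a,b\in\mathbb R^{nm}.$$
We call $F$ *$m$-stable* if $W_m$ is single-valued and $L_m<\infty$. We call $F$ *Lipschitz stable* if it is $m$-stable for every $m$.

**Lemma 2.4.** *Suppose that $A_1,\dots,A_q$ are linear maps with $W_m(a)\subset\{A_1a,\dots,A_qa\}$ for all $a$. Then $F$ is $m$-stable, and $L_m$ is at most the largest operator norm of these maps.*

*Proof.* A nonempty finite convex set is a singleton. The mapping $W_m$ is locally bounded and has closed graph, so it is continuous. On a segment of data, two distinct affine functions agree at no more than one point. The segment therefore splits into finitely many pieces, on each of which $W_m$ equals one of the given maps. ∎

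In the situation of Lemma 2.4 we call $W_m$ *piecewise linear*.

## 3. Strictly convex sets that are Lipschitz stable

We begin with an arithmetic condition that makes all minima uniformly sharp.

**Proposition 3.1.** *Let $K=t+\sum_{j\ge0}P_j$, where $t\in\mathbb R^n$, the $P_j$ are polytopes with rational vertices, and $\sum_j\|P_j\|<\infty$. Fix $m$ and suppose that*
$$\langle h,e\rangle\ne0\qquad\text{for all }e\in E_m\text{ and }h\in\mathbb Z^n\setminus\{0\}.\tag{2}$$
*Then there is $c>0$ such that*
$$\phi(y,a)\ge\phi(x,a)+c\|y-x\|\tag{3}$$
*for all $a\in\mathbb R^{nm}$, $x\in W_m(a)$ and $y\in\mathbb R^n$. Moreover, $F$ is $m$-stable.*

*Proof.* For (3), it suffices to find $c>0$ such that every set $\sum_{i\in I}K^{z^i}$ containing $0$ also contains $\mathbb B[0;c]$. Suppose that there is no such $c$. Then there are vectors $z^i_\ell$ and boundary points $s_\ell$ of $\sum_iK^{z^i_\ell}$ with $s_\ell\to0$. Let $y_\ell\ne0$ be an outer normal at $s_\ell$, and put
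$$G^{ij}_\ell=\big(P_j^{z^i_\ell}\big)^{y_\ell},\qquad G^i_\ell=\big(K^{z^i_\ell}\big)^{y_\ell}=t+\sum_{j\ge0}G^{ij}_\ell .$$
Then $s_\ell\in\sum_iG^i_\ell$.

Each $P_j$ has finitely many faces. After passing to a diagonal subsequence, we may assume that for each $(i,j)$ the face $G^{ij}_\ell$ equals a fixed face $G^{ij}$ for all large $\ell$. Let $V$ be the linear span of all the sets $G^{ij}-G^{ij}$. Finitely many of these sets span $V$, so $y_\ell\perp V$ for large $\ell$. Thus $V$ is a proper subspace spanned by rational vectors. Choose $h\in\mathbb Z^n\setminus\{0\}$ orthogonal to $V$.

The oscillation of $\langle h,\cdot\rangle$ on $G^{ij}_\ell$ is at most $2\|h\|\|P_j\|$, and it vanishes for large $\ell$. By dominated convergence, its oscillation on $\sum_iG^i_\ell$ tends to zero. Each $G^i_\ell$ is a face of $K$, so it contains an extreme point of $K$. Hence $\sum_iG^i_\ell$ contains a point $e_\ell\in E_m$, and $\langle h,e_\ell-s_\ell\rangle\to0$. Since $E_m$ is compact, this contradicts (2).

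We have proved (3), which implies uniqueness. Let $x=W_m(a)$ and $y=W_m(b)$. Adding two instances of (3) gives
$$2c\|x-y\|\le[\phi(y,a)-\phi(y,b)]+[\phi(x,b)-\phi(x,a)]\le2m\|K\|\,|a-b|.\qquad∎$$

To arrange (2), we use approximations of the Euclidean ball whose vertices lie on equally spaced parallel hyperplanes.

**Lemma 3.2.** *Let $h\in\mathbb Z^n\setminus\{0\}$ and $0<\eta<1$. For every sufficiently large integer $M$ there is a nonempty finite set $V=-V\subset\mathbb Q^n$ with the following properties.*

(i) *$M\langle h,v\rangle\in\frac12+\mathbb Z$ for all $v\in V$.*

(ii) *If $z\in\mathbb S$ and $v$ maximizes $\langle\cdot,z\rangle$ on $V$, then $\|v-z\|<\eta$ and $|\langle h,v-z\rangle|<2/M$.*

*Proof.* Consider the compact symmetric set
$$\Omega=\{v\in\mathbb S\mid M\langle h,v\rangle\in\tfrac12+\mathbb Z\}.$$
The caps $\mathbb S\cap\mathbb B[z;\eta/2]$, $z\in\mathbb S$, are connected, and the oscillation of $\langle h,\cdot\rangle$ on them has a positive lower bound. For large $M$, each of them therefore meets $\Omega$.

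A maximizer $v$ of $\langle\cdot,z\rangle$ on $\Omega$ is a point of $\Omega$ nearest to $z$, so $\|v-z\|\le\eta/2$. The shortest arc from $z$ to $v$ contains no other point of $\Omega$, so $|\langle h,v-z\rangle|\le1/M$.

Rational points are dense in each of the hyperplanes occurring in (i). Hence $\Omega$ is a Hausdorff limit of finite symmetric sets $V_\ell\subset\mathbb Q^n$ satisfying (i). If all of them violated (ii), compactness would give $z\in\mathbb S$ and a maximizer $v$ on $\Omega$ with $\|v-z\|\ge\eta$ or $|\langle h,v-z\rangle|\ge2/M$. This contradicts the preceding paragraph. ∎

The next theorem is the first half of our main result.

**Theorem 3.3.** *Let $\rho_0$ be a Minkowski function on $\mathbb R^n$, let $\beta>0$, and let $\omega(\varepsilon)=o(\varepsilon^2)$ as $\varepsilon\downarrow0$. There is a Minkowski function $\sigma$ with $|\sigma-\rho_0|\le\beta\|\cdot\|$ and the following properties. Let $T$ be the open neighborhood of $0$ consisting of those $t$ for which $\sigma+\langle t,\cdot\rangle$ is positive away from the origin, and put*
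$$F_t=\{x\mid\sigma(x)+\langle t,x\rangle\le1\}.$$

(i) *For every $t\in T$, the set $F_t$ is strictly convex, and $\delta_{F_t}(\varepsilon)\ge\omega(\varepsilon)$ for all small $\varepsilon$.*

(ii) *For almost every $t\in T$, the set $F_t$ is Lipschitz stable.*

(iii) *If $\rho_0$ is a norm, then $\sigma$ is a norm and $F_0$ is $m$-stable for every odd $m$.*

*Proof.* Choose a finite set $V_0\subset\mathbb Q^n$ such that $\sigma_0=\max_{v\in V_0}\langle v,\cdot\rangle$ is a Minkowski function with $|\sigma_0-\rho_0|\le\frac\beta2\|\cdot\|$. If $\rho_0$ is a norm, take $V_0$ symmetric. Fix a rational $\kappa\in(0,\beta/4)$ and put
$$c_0=1,\qquad\kappa_j=\kappa/j!,\qquad c_j=\kappa_j-\kappa_{j+1}\quad(j\ge1).$$
Let $(h_j)_{j\ge1}$ list every nonzero integer vector infinitely often. Choose $1>\varepsilon_1>\varepsilon_2>\cdots\to0$ such that
$$\omega(\varepsilon)\le\kappa_{j+1}\varepsilon^2/j\qquad\text{for }0<\varepsilon\le\varepsilon_j.\tag{4}$$

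We define $\eta_j$, $M_j$ and $V_j$ inductively for $j\ge1$. First choose $\eta_j>0$ with
$$\eta_j\le\varepsilon_j^2/j,\qquad\eta_j\|h_\ell\|\le1/M_\ell\quad(1\le\ell<j).\tag{5}$$
Then take $V_j$ from Lemma 3.2, applied to $h_j$, $\eta_j$ and an integer $M_j$. We choose $M_j$ large and so divisible that
$$Q_j:=M_j/\kappa_j\in\mathbb N,\qquad Q_jc_\ell V_\ell\subset\mathbb Z^n\quad(0\le\ell<j).\tag{6}$$
Put
$$\sigma_j=\max_{v\in V_j}\langle v,\cdot\rangle,\qquad\sigma=\sum_{j\ge0}c_j\sigma_j,\qquad K_0=\sum_{j\ge0}c_j\operatorname{conv}V_j.$$
Lemma 3.2(ii) gives
$$\big|\sigma_j(x)-\|x\|\big|\le\eta_j\|x\|\qquad(j\ge1).\tag{7}$$
Hence the series converge absolutely and $|\sigma-\rho_0|\le\beta\|\cdot\|$. The function $\sigma$ is a norm if $\rho_0$ is one. The polar of $F_t$ is $t+K_0$, which has the form required in Proposition 3.1.

**Claim 1.** *Assertion (i) holds.*

Fix $t\in T$, let $R=\|F_t\|$, and take $x,y\in\operatorname{bd}F_t$ with $\|x-y\|\ge\varepsilon$. For a function $g$, write $\Delta g=\frac12(g(x)+g(y))-g(\frac{x+y}2)$. With $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$, we have
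$$\Delta\|\cdot\|=\frac{\|x\|\|y\|\,\|\hat x-\hat y\|^2}{2(\|x\|+\|y\|+\|x+y\|)}\ge\gamma\varepsilon^2 .$$
Here $\gamma>0$ depends only on $F_t$, because the radial map $\mathbb S\to\operatorname{bd}F_t$ is Lipschitz.

Let $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. By (5), $\eta_\ell\le\varepsilon^2/j$ for $\ell>j$. All $\Delta\sigma_\ell$ are nonnegative, so (7) yields
$$\Delta(\sigma+\langle t,\cdot\rangle)\ge\sum_{\ell>j}c_\ell\,\Delta\sigma_\ell\ge\kappa_{j+1}\varepsilon^2\Big(\gamma-\frac{2R}j\Big).$$
For large $j$ the last expression is at least $\kappa_{j+1}\varepsilon^2/j>0$. Together with (4), this proves the claim.

**Claim 2.** *If $e$ lies in the closure of the set of exposed points of $K_0$, then*
$$\operatorname{dist}\big(Q_j\langle h_j,e\rangle,\tfrac12+\mathbb Z\big)\le\frac3{j+1}\qquad(j\ge1).\tag{8}$$

By continuity we may assume that $K_0^z=\{e\}$ for some $z\in\mathbb S$. Then $e=\sum_\ell c_\ell v_\ell$, where $v_\ell$ maximizes $\langle\cdot,z\rangle$ on $V_\ell$. Since $\sum_{\ell\ge j}c_\ell=\kappa_j$, we can write
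$$e=\sum_{\ell<j}c_\ell v_\ell+\kappa_jv_j+\sum_{\ell>j}c_\ell(v_\ell-v_j).$$
Apply $Q_j\langle h_j,\cdot\rangle$ to this identity. The first sum gives an integer by (6). The middle term gives $M_j\langle h_j,v_j\rangle\in\frac12+\mathbb Z$. For $\ell>j$, Lemma 3.2(ii) and (5) give
$$|\langle h_j,v_\ell-v_j\rangle|\le\|h_j\|\,\|v_\ell-z\|+|\langle h_j,z-v_j\rangle|\le3/M_j .$$
So the last sum contributes at most $3Q_j\kappa_{j+1}/M_j=3/(j+1)$ in absolute value. This proves the claim.

Now suppose that (2) fails for $K=t+K_0$ and a given pair $(m,h)$. By (8),
$$\operatorname{dist}\Big(mQ_j\langle h,t\rangle+\frac m2,\ \mathbb Z\Big)\le\frac{3m}{j+1}\qquad\text{whenever }h_j=h.\tag{9}$$
For one index $j$, the values of $\langle h,t\rangle$ satisfying (9) have measure at most $6m/(j+1)$ in each unit interval. Since $h_j=h$ infinitely often, the vectors $t$ satisfying (9) form a null set. There are countably many pairs $(m,h)$, so Proposition 3.1 gives (ii).

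Finally, if $t=0$ and $m$ is odd, the left side of (9) equals $1/2$. Then (9) fails for large $j$, and (iii) follows. ∎

## 4. Necessary conditions for Lipschitz stability

Remote demand points act on a facility like a linear term. Sending points to infinity is familiar from the theory of breakdown points; see [2]. Here it transfers a Lipschitz bound to tilted problems.

**Lemma 4.1.** *Let $p,r\in\mathbb N$ and $L_{p+r}<L<\infty$. Let $s$ lie in the closure of $E_r\cap(-p\operatorname{int}K)$. Then, for every $b\in\mathbb R^{np}$, the function*
$$\psi(x)=\sum_{i=1}^p\rho(x-b^i)+\langle s,x\rangle$$
*has a global minimizer that belongs to $\mathbb B[0;L|b|]$.*

*Proof.* The conclusion is preserved under limits in $s$. We may therefore assume that $s=\sum_{j=1}^r\nabla\rho(z^j)$ and $-s\in p\operatorname{int}K$. Then $\psi$ is coercive.

Let $w$ be an $L$-Lipschitz selection of $W_{p+r}$. For $R>0$, the point $x_R(b)=w(b,-Rz^1,\dots,-Rz^r)$ minimizes
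$$\psi_R(x)=\sum_{i=1}^p\rho(x-b^i)+\sum_{j=1}^r\big[\rho(x+Rz^j)-\rho(Rz^j)\big].$$
Convexity gives $\psi_R\ge\psi$. Homogeneity and differentiability at the $z^j$ give $\psi_R\to\psi$ pointwise as $R\to\infty$. Thus, for every $y$,
$$\psi(x_R(b))\le\psi_R(y)\to\psi(y).$$
It follows that $x_R(b)$ stays bounded and that its cluster points minimize $\psi$.

For $b=0$ the only minimizer is $0$, so $x_R(0)\to0$. It remains to pass to the limit in $\|x_R(b)-x_R(0)\|\le L|b|$. ∎

**Lemma 4.2.** *Let $F$ be strictly convex and $p\ge2$. If a sequence in $E_r\cap(-p\operatorname{int}K)$ converges to a point $-pu$ with $u\in\operatorname{bd}K$, then $L_{p+r}=\infty$.*

*Proof.* Choose $h\ne0$ with $\langle u,h\rangle=\rho(h)$, and put $g=\rho-\langle u,\cdot\rangle$. Then $g(x+h)\le g(x)$ for all $x$. By Lemma 2.1(iii), the inequality is strict if $x\notin\mathbb Rh$.

Take $b$ with $b^1-b^2\notin\mathbb Rh$. For $s=-pu$, the function $\psi$ of Lemma 4.1 differs from $\sum_ig(\cdot-b^i)$ by a constant. Hence $\psi(x+h)<\psi(x)$ for every $x$, and $\psi$ has no minimizer. Lemma 4.1 gives $L_{p+r}=\infty$. ∎

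We can now show that the restriction $\omega(\varepsilon)=o(\varepsilon^2)$ in Theorem 3.3 is sharp, both in (ii) and in (iii). For norms, nonexistence results of a related kind appear in [1].

**Theorem 4.3.** *Suppose that $L_m<\infty$ for infinitely many $m$. Then $\delta_F(\varepsilon)=o(\varepsilon^2)$. If, in addition, $F$ is strictly convex, then every $E_r$ is totally disconnected, and the points of nondifferentiability of $\rho$ are dense.*

*Proof.* If $F$ is not strictly convex, then $\delta_F$ vanishes near $0$. So let $F$ be strictly convex.

Suppose that $E_r$ contains a connected set $\Gamma$ with more than one point. Choose $p\ge2$ such that $U=-p\operatorname{int}K$ contains $\mathbb B[0;C_K]$. Choose $N$ with $N\operatorname{diam}\Gamma>\operatorname{diam}U$, and fix $y\in N\Gamma$. For every large $M$ we have $-y\in MK$, so Lemma 2.2 gives $s\in E_M$ with $\|y+s\|\le C_K$.

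The connected set $N\Gamma+s\subset E_{Nr+M}$ meets $U$ and is not contained in $U$. Its intersection with $U$ therefore has a limit point in $\operatorname{bd}U$. By Lemma 4.2, $L_{p+Nr+M}=\infty$ for all large $M$, contrary to the hypothesis. Hence every $E_r$ is totally disconnected.

If $\rho$ were differentiable on an open ball, its gradient would be continuous there with values in $E$, and hence constant. This contradicts strict convexity.

It remains to estimate $\delta_F$. Let $Z$ be the set of points at which Lemma 2.1(iv) holds. By homogeneity, $Z$ is invariant under positive scaling and $H_zz=0$ for $z\in Z$.

We claim that $\ker H_z\ne\mathbb Rz$ for some $z\in Z$. Suppose otherwise. Fix $b\ne0$, and on the set $Z'=(Z\cap(Z+b))\setminus\mathbb Rb$ of full measure define
$$\Phi(x)=\nabla\rho(x)+\nabla\rho(x-b)\in E_2 .$$
For $x\in Z'$ the matrix $H_x+H_{x-b}$ is positive definite. Hence there is $q=q(x)\in\mathbb N$ such that
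$$\|\Phi(x')-\Phi(x)\|\ge\|x'-x\|/q\qquad\text{for }x'\in Z'\cap\mathbb B[x;1/q].$$
Split $Z'$ into countably many sets, each with constant $q$ and diameter at most $1/q$. One of them has positive outer measure, and on it $\Phi$ has a Lipschitz inverse. So the compact set $E_2$ has positive measure. By Steinhaus's theorem, $E_4=E_2+E_2$ contains a ball. This is impossible, and the claim follows.

Take $z\in Z$ with $\rho(z)=1$ and $\dim\ker H_z\ge2$. There is a unit vector $y\in\ker H_z$ orthogonal to $\nabla\rho(z)$, and then $\rho(z\pm\varepsilon y)=1+o(\varepsilon^2)$. The boundary points $(z\pm\varepsilon y)/\rho(z\pm\varepsilon y)$ are at distance at least $\varepsilon$ for small $\varepsilon$, and their midpoint is $z+o(\varepsilon^2)$. Therefore $\delta_F(\varepsilon)=o(\varepsilon^2)$. ∎

In particular, no linear term makes an $\ell_p$ norm with $1<p<\infty$ Lipschitz stable.

Theorem 3.3 shows that the characterization of polytopes in [1] fails without symmetry. It is restored when the constants are required to be bounded in $m$.

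**Theorem 4.4.** *The following are equivalent:*

(a) *$F$ is a polytope;*

(b) *$\sup_mL_m<\infty$;*

(c) *$\liminf_{m\to\infty}L_m<\infty$.*

*Proof.* (a)⇒(b). This is a standard linear programming argument, in which we keep track of $m$. Let $u$ maximize $-\sum_i\langle u^i,a^i\rangle$ over the polytope
$$U=\Big\{(u^1,\dots,u^m)\ \Big|\ u^i\in K,\ \sum_iu^i=0\Big\}.$$
Duality gives the description of Durier and Michelot [3],
$$W_m(a)=\bigcap_{i\in I}\big(a^i+\mathcal N(u^i)\big),$$
where $\mathcal N(u^i)$ is the normal cone of $K$ at $u^i$.

There is a finite set $\mathcal G\subset\mathbb S$, depending only on $K$, such that each normal cone of $K$ is defined by some of the inequalities $\langle g,\cdot\rangle\le0$, $g\in\mathcal G$. Thus $W_m(a)$ is the solution set of a system
$$\langle g,x\rangle\le\min_{i\in I_g}\langle g,a^i\rangle\qquad(g\in\mathcal G,\ I_g\ne\emptyset),$$
where the index sets $I_g$ depend only on $u$. The right sides are $1$-Lipschitz in $a$.

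By Hoffman's theorem [5], the nonempty solution sets of a linear system with a fixed matrix are Lipschitz in the right side for the Hausdorff distance. So $W_m$ is Hausdorff Lipschitz, with a constant depending only on $\mathcal G$, on the closed convex set of data for which $u$ is a maximizer. The sets corresponding to the finitely many vertices of $U$ cover $\mathbb R^{nm}$. Subdividing segments shows that the same constant works globally.

The Steiner point of a compact convex set belongs to the set and is Lipschitz for the Hausdorff distance, with a constant depending only on $n$; see [9]. It provides the required selection.

(b)⇒(c) is immediate.

(c)⇒(a). Fix $L>\liminf_mL_m$. Let $z,z'$ be linearly independent unit vectors in the directions of two exposed points of $F$. There are $u,u'\in K$ such that the nonnegative functions $g=\rho-\langle u,\cdot\rangle$ and $g'=\rho-\langle u',\cdot\rangle$ vanish exactly on $\mathbb R_+z$ and $\mathbb R_+z'$, respectively. Since $g+g'>0$ away from $0$, we have $u+u'\in2\operatorname{int}K$.

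For each $N$, Lemma 2.2 allows us to choose a large $r$ and a point $s_N\in E_r$ with
$$L_{2N+r}<L,\qquad\|s_N+N(u+u')\|\le C_K .$$
For large $N$ we have $-s_N\in2N\operatorname{int}K$. Put $b=(z'-z)/2$ and apply Lemma 4.1 to $N$ copies of $b$ and $N$ copies of $-b$. Dividing by $N$ and letting $N\to\infty$, we find that $g(x-b)+g'(x+b)$ has a minimizer of norm at most $L\|b\|$.

This nonnegative function vanishes exactly at $(z+z')/2$. Hence $\|z+z'\|\le L\|z-z'\|$, which gives
$$\|z-z'\|\ge\frac2{\sqrt{1+L^2}}.$$
So $F$ has finitely many exposed points, and it is a polytope by Lemma 2.1(ii). ∎

The following explicit example shows that condition (b) cannot be replaced by any bound tending to infinity with $m$.

**Example 4.5.** Let $v_1,v_2,\dots$ enumerate $\mathbb Z^n\setminus\{0\}$ in order of nondecreasing norm, so that $\|v_N\|^n=O(N)$. Let $q_j\ge2$ be integers such that $q_j^{j+1}$ divides $q_{j+1}$. Put
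$$t=\big(2^{-1/(n+1)},\dots,2^{-n/(n+1)}\big),\qquad\rho(x)=\|x\|_1+\langle t,x\rangle+\sum_{j\ge1}\frac{|\langle v_j,x\rangle|}{q_j}.$$
Any two distinct points of $\operatorname{bd}F$ lie strictly on opposite sides of some hyperplane $v_j^\perp$, so $F$ is strictly convex. We show that, for all large $N$,
$$m\le q_N\quad\Longrightarrow\quad F\text{ is }m\text{-stable and }L_m\le n\|v_N\|^n=O(N).\tag{10}$$
Thus $F$ is Lipschitz stable. The choice $q_j=2^{j!}$ gives $L_m=O(\log\log m)$, and faster sequences give arbitrarily slow growth.

We use the classical Liouville-type inequality
$$\operatorname{dist}(\langle t,h\rangle,\mathbb Z)\ge\gamma\|h\|^{-n}\qquad(h\in\mathbb Z^n\setminus\{0\}),$$
where $\gamma=\gamma(n)>0$. Indeed, if $h_0$ is the integer nearest to $\langle t,h\rangle$, then $2(\langle t,h\rangle-h_0)$ is a nonzero algebraic integer of $\mathbb Q(2^{1/(n+1)})$. Its field norm has absolute value at least $1$, and its other $n$ conjugates are $O(\|h\|)$.

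Fix data $a$. Let $\phi_N$ be the objective obtained by truncating the series at $N\ge2n$, and let $x$ minimize $\phi_N$. The hyperplanes $v_j^\perp$, $j\le N$, include the coordinate hyperplanes. They divide $\mathbb R^n$ into pointed cones, on each of which the directional derivative $\phi_N'(x;\cdot)$ is linear. By Hadamard's inequality, these cones are generated by integer cofactor vectors $h$ with $\|h\|\le\|v_N\|^{n-1}$, which is at most $q_N$ for large $N$.

For such $h$, the number $\phi_N'(x;h)$ is nonnegative and belongs to $m\langle t,h\rangle+q_N^{-1}\mathbb Z$. Hence
$$\phi_N'(x;h)\ge\gamma q_N^{-1}(mq_N\|h\|)^{-n}\ge\gamma q_N^{-3n-2}\|h\|.$$
By linearity on the cones, $\phi_N'(x;y)\ge\gamma q_N^{-3n-2}\|y\|$ for all $y$. For large $N$, the omitted part of the objective has Lipschitz constant at most
$$m\sum_{j>N}\frac{\|v_j\|}{q_j}\le\frac{q_N^2}{q_{N+1}}\le q_N^{1-N}<\gamma q_N^{-3n-2}.$$
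Therefore $W_m(a)=\{x\}$.

The normals of those hyperplanes $a^i+v_j^\perp$, $j\le N$, that contain $x$ span $\mathbb R^n$. Otherwise $\phi_N'(x;y)=-\phi_N'(x;-y)$ for some $y\neq0$. So $x$ solves one of finitely many nonsingular systems of $n$ equations $\langle v_j,x\rangle=\langle v_j,a^i\rangle$. Their determinants are nonzero integers, so Cramer's rule bounds the norms of their solution maps by $n\|v_N\|^n$. Lemma 2.4 now gives (10).

## 5. Lipschitz stability in the plane

For strictly convex planar sets, Lipschitz stability can be read off from $\operatorname{bd}K$. An *edge* of $K$ is a one-dimensional face.

**Theorem 5.1.** *For a strictly convex $F\subset\mathbb R^2$, the following are equivalent.*

(a) *$F$ is Lipschitz stable.*

(b) *For every $m$ there is a finite family of edges of $K$ with this property: whenever $u^1,\dots,u^m\in\operatorname{bd}K$ have sum zero, two of them lie on nonparallel edges of the family.*

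(c) *Every $W_m$ is single-valued and piecewise linear.*

*Proof.* The curve $\operatorname{bd}K$ is of class $C^1$. Let $\nu(u)$ be its outer unit normal at $u$.

(b)⇒(c). Let $x\in W_m(a)$ be different from all data points. By (1), there are $u^i\in\operatorname{bd}K$ with sum zero such that $x-a^i$ is a positive multiple of $\nu(u^i)$. So $x$ is the intersection of two nonparallel lines through data points, with directions from a fixed finite set. Lemma 2.4 applies.

(c)⇒(a) also follows from Lemma 2.4.

(a)⇒(b). In the plane, $E$ is the complement in $\operatorname{bd}K$ of the relative interiors of the edges. We use two observations.

**(A)** On each side of a point $u\in E$ along $\operatorname{bd}K$, either an edge starts at $u$ or points of $E$ accumulate at $u$. Since $\operatorname{bd}K$ is $C^1$, the first alternative occurs on at most one side.

**(B)** For $p,r\ge1$, no sequence in $(-E_r)\cap p\operatorname{int}K$ converges to a point of $p\operatorname{bd}K$. This follows from (a) and Lemma 4.2, applied with $2p$ and $2r$.

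Suppose that (b) fails for some $m$. Only finitely many edges have length at least $1/\ell$. So for each $\ell$ there are $u^1_\ell,\dots,u^m_\ell\in\operatorname{bd}K$ with sum zero, such that all edges of length at least $1/\ell$ containing one of these points are parallel.

Pass to a subsequence for which $u^i_\ell\to u^i$ and each index $i$ is of one of two kinds. Either $u^i_\ell$ lies on one fixed edge for all $\ell$, or every edge contains $u^i_\ell$ for only finitely many $\ell$. Call $i$ *fixed* in the first case and *free* in the second. The edges of the fixed indices are parallel, and $u^i\in E$ for every free $i$.

Let $h=\nu(u^{i_0})$, where $i_0$ is a fixed index if there is one, and is arbitrary otherwise. Put
$$I_\pm=\{i\mid\nu(u^i)=\pm h\},\qquad I_0=I\setminus(I_+\cup I_-).$$
Then $I_+\ne\emptyset$, every index in $I_0$ is free, and $\sum_iu^i=0$. We distinguish three cases.

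**Case 1: $I_-\ne\emptyset$ and some $u^i$ is not in $E$.** Replacing $h$ by $-h$ if necessary, assume $i\in I_+$. Then $K^h$ is an edge, and the mean of the points $u^j$, $j\in I_+$, lies in its relative interior.

The face $K^{-h}$ is a segment or a point. A suitable sum of $N|I_-|$ of its extreme points differs from $N\sum_{j\in I_-}u^j$ by a vector orthogonal to $h$ and bounded independently of $N$. Add $N$ copies of each $u^j$, $j\in I_0$. For large $N$ we obtain $e^1,\dots,e^r\in E$, with $e^1\in K^{-h}$, such that $-\sum_je^j$ lies in the relative interior of $pK^h$, where $p=N|I_+|$.

By (A), $e^1$ is a limit of points $e\in E$ with $\langle h,e\rangle>\langle h,e^1\rangle$. Replacing $e^1$ by such a nearby $e$ moves $-\sum_je^j$ into $p\operatorname{int}K$. This contradicts (B).

In the remaining two cases we find $i\in I_0$, $c>0$ and points $e_\ell\in E\setminus\{u^i\}$ such that
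$$e_\ell\to u^i,\qquad\langle h,e_\ell-u^i\rangle\ge c\|e_\ell-u^i\|.\tag{11}$$
For $i\in I_0$, the function $\langle h,\cdot\rangle$ has nonzero derivative along $\operatorname{bd}K$ at $u^i$. It therefore suffices that $E$ accumulate at $u^i$ on the side where this function increases.

**Case 2: $I_-\ne\emptyset$ and all $u^i$ are in $E$.** If $I_0=\emptyset$, take $a^i=\mp h$ for $i\in I_\pm$. By (1), the whole segment $[-h,h]$ consists of Weber points, contrary to (a). So there is $i\in I_0$. By (A), property (11) holds after replacing $h$ by $-h$ if necessary.

**Case 3: $I_-=\emptyset$.** Since $\langle h,u^i\rangle=\rho(h)>0$ for $i\in I_+$, we have $I_0\ne\emptyset$. Moreover,
$$\sum_{i\in I_0}\langle h,u^i_\ell-u^i\rangle=\sum_{i\in I_+}\langle h,u^i-u^i_\ell\rangle\ge0 .$$
So some $i\in I_0$ satisfies $\langle h,u^i_\ell\rangle\ge\langle h,u^i\rangle$ for infinitely many $\ell$. Since $i$ is free, no edge starts at $u^i$ on the increasing side. Now (A) gives (11).

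In Cases 2 and 3, all $u^j$ with $j\notin I_+$ lie in $E$, and $-\sum_{j\notin I_+}u^j=pu$ with $p=|I_+|$ and $u\in K^h$. Replacing $u^i$ by $e_\ell$ in this sum gives the points $pu-(e_\ell-u^i)$. By (11) and the smoothness of $\operatorname{bd}K$, they lie in $p\operatorname{int}K$ for large $\ell$. This again contradicts (B). ∎

## 6. Stability of local and global solution mappings

For Lipschitz stable sets, the semicontinuity results [4, Theorems 4.6 and 5.7] hold with a linear rate. The local result needs no assumption on ties or collinearity.

**Theorem 6.1.** *Let $F$ be Lipschitz stable, let $\bar a\in\mathbb R^{nm}$, and put $\Lambda=\max_{p\le m}L_p$.*

(i) *For every $\bar x\in S_{loc}(\bar a)$ and all $a$ near $\bar a$, there is $x\in S_{loc}(a)$ with $|x-\bar x|\le\Lambda|a-\bar a|$.*

(ii) *Suppose that $\bar a$ has at least $k$ distinct components. Then $S(\bar a)$ is finite. For all $a$ near $\bar a$ and every $x\in S(a)$, there is $\bar x\in S(\bar a)$ with $|x-\bar x|\le\Lambda|a-\bar a|$.*

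*Proof.* For an assignment $\pi:I\to J$ put $f_\pi(x,a)=\sum_i\rho(x^{\pi(i)}-a^i)$, so that $f=\min_\pi f_\pi$. Call $\pi$ *active* at a point where $f_\pi=f$. For $j\in\pi(I)$, let $w^j_\pi(a)$ be the Weber point of the data assigned to $j$. It is $\Lambda$-Lipschitz in $a$. A vector $x$ minimizes $f_\pi(\cdot,a)$ if and only if $x^j=w^j_\pi(a)$ for all $j\in\pi(I)$.

(i) By continuity, there is $\varepsilon>0$ such that every assignment active at a point $(y,a)$ with $|y-\bar x|\le\varepsilon$ and $|a-\bar a|\le\varepsilon$ is also active at $(\bar x,\bar a)$. Let $|a-\bar a|<\varepsilon/(1+\Lambda)$. Let $y$ minimize $f(\cdot,a)$ subject to $|y-\bar x|\le\varepsilon$, and let $\pi$ be active at $(y,a)$.

Since $\pi$ is active at $(\bar x,\bar a)$, the point $\bar x$ is a local, and hence global, minimizer of the convex function $f_\pi(\cdot,\bar a)$. Define $x^j=w^j_\pi(a)$ for $j\in\pi(I)$, and $x^j=\bar x^j$ otherwise. Then
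$$|x-\bar x|\le\Lambda|a-\bar a|<\varepsilon,\qquad f(x,a)\le f_\pi(x,a)\le f_\pi(y,a)=f(y,a).$$
So $x$ is an interior minimizer of the restricted problem, and $x\in S_{loc}(a)$.

(ii) Data $a$ near $\bar a$ also have at least $k$ distinct components. Every assignment $\pi$ active at a global solution is then surjective. Otherwise an unused facility could be moved to a demand point occupied by no used facility, which would lower the cost. Thus each global solution is one of the finitely many vectors $w_\pi(a)=(w^j_\pi(a))_{j\in J}$ with $\pi$ surjective.

The functions $a\mapsto\min_xf_\pi(x,a)$ are continuous. For $a$ near $\bar a$, an assignment that is optimal for $a$ is therefore optimal for $\bar a$. Hence $\bar x=w_\pi(\bar a)$ has the required properties. ∎

## 7. Conclusions

Without symmetry, Lipschitz dependence of Weber points on the data does not force polyhedrality. It is compatible with every lower bound of order $o(\varepsilon^2)$ on the modulus of convexity, and with no other. Polyhedrality is instead equivalent to a Lipschitz bound that is uniform in the number of demand points. The intrinsic characterization in Theorem 5.1 is proved only in the plane, and we do not know its analogue for $n\ge3$.

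## References

[1] B.B. Bednov, P.A. Borodin, K.V. Chesnokova, Existence of Lipschitz selections of the Steiner map, *Sb. Math.* 209 (2018), 145–162.

[2] A. Comăneci, F. Plastria, Breakdown points of Fermat–Weber problems under gauge distances, arXiv:2306.13424.

[3] R. Durier, C. Michelot, Geometrical properties of the Fermat–Weber problem, *European J. Oper. Res.* 20 (1985), 332–343.

[4] N.H. Hai, V.S.T. Long, N.M. Nam, N.D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.

[5] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[6] V.S.T. Long, N.M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.

[7] F. Plastria, On destination optimality in asymmetric distance Fermat–Weber problems, *Ann. Oper. Res.* 40 (1992), 355–369.

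[8] R.T. Rockafellar, R.J-B Wets, *Variational Analysis*, Springer, 1998.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
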